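# A Counting-Free Proof of Fair Contribution Valuation for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning lets clients who hold different features of the same samples train a common model. The vertical federated Shapley value (VerFedSV) of Fan et al. divides the credit for this model, and their main theorem states that the division satisfies symmetry, zero element, additivity and balance. Their proof cites the corresponding theorem for the classical Shapley value, whose usual proofs count orderings of the clients or cancel binomial coefficients. We give a self-contained proof that does neither. We read the weights in the definition as the distribution of a random client and coalition, and observe that relabeling the clients preserves this distribution. That one observation gives both symmetry and balance. The proof holds for arbitrary losses, embeddings and training algorithms.

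## 1 Introduction

Organizations often hold different information about the same individuals and are unable to pool it. Vertical federated learning (VFL) allows them to train a model together while keeping their features local. Such a collaboration needs a rule for sharing the benefit, and the participants need to be able to check that the rule is fair.

Fan et al. (2024) proposed VerFedSV for this purpose. It scores a client by the decrease in loss that the client's updates produce between successive time stamps, so no retraining is needed. Their Theorem 1, the fairness guarantee, states that VerFedSV has the four properties of Shapley (1953).

Their proof exchanges two sums, recognizes the classical Shapley formula, and cites the fact that this formula has the four properties. All of the work lies in the cited fact, and most of it concerns balance, the requirement that the scores add up to the total utility. A simpler proof therefore has to improve on the classical proofs of balance.

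The best-known of these lets the clients arrive in a random order, so that their contributions telescope along a chain of coalitions. One must then show that the random order reproduces the weights in the definition. We point out that the chain is unnecessary. It is enough for the contributions to telescope in expectation, and this follows from the relabeling argument that is already used to prove symmetry.

The contributions of this paper are the following.

- We prove the fairness guarantee at full strength (Theorem 1) without arrival orders, binomial identities or any cited result.
- We check that every cooperative game occurs as a VFL utility (Proposition 1). The classical proofs are thus the right benchmark.
- We identify the steps of those proofs that our argument removes (Section 5).

## 2 Related work

Shapley (1953) derived his value from a basis of unanimity games and also gave its interpretation through random arrival orders. Owen (1972) expressed it as an integral of the gradient of the multilinear extension, which yields balance by the chain rule. The two shortest proofs of balance known to us are the arrival-order proof and the textbook proof that computes the coefficient of each coalition in the sum of the scores. The former is still in current use; see Buleshnyi et al. (2026, Appendix A.3.4).

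Several earlier works are close to our argument. Weber (1988) treated values as expected marginal contributions. He characterized balance by a conservation condition: the weight entering each intermediate coalition equals the weight leaving it. Our proof can be read as obtaining this condition from relabeling invariance. Maleki et al. (2013) grouped marginal contributions by coalition size for stratified sampling, and we use the same grouping. Dragan (1992) and Kolpaczki et al. (2023) wrote the value in terms of mean utilities of coalitions of a given size. Hernández-Lamoneda et al. (2007) used relabelings to avoid calculation systematically, through the representation theory of the symmetric group. We need only the fact that two sets of equal size differ by a relabeling.

In federated learning, Wang et al. (2020) introduced the idea of computing Shapley values round by round and aggregating them. Fan et al. (2024) adapted it to VFL, citing Dubey (1975) and Ghorbani and Zou (2019) for the four properties. They also state three propositions on matrix completion and asynchronous training. These are separate from the fairness theorem and are not treated here.

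The theorem and the ingredients above are not ours. What we contribute is their arrangement into a proof with no counting step. We have not found this arrangement in print, although an argument so elementary may be known informally.

## 3 Vertical federated learning

This section fixes the setting, which is that of Fan et al. (2024). Write $[n]=\{1,\dots,n\}$. There are $M\ge1$ clients and $N\ge1$ samples. Client $m$ holds a block $x_i^{(m)}$ of the features of sample $i$, and a server holds the label $y_i$.

Training is observed at times $t=0,1,\dots,T$, where $T\ge1$. At time $t$, client $m$ represents sample $i$ by an embedding $h_i^{(m,t)}\in\mathbb R^l$. For a linear model with $l=1$, this is $\langle\theta_m^{(t)},x_i^{(m)}\rangle$, where $\theta_m^{(t)}$ is the local parameter. The loss on sample $i$ is
$$f\Big(\sum_{m=1}^M h_i^{(m,t)};\,y_i\Big).$$

We allow any real-valued $f$ and any embeddings. In particular, the local models may be nonlinear, and training may be synchronous or asynchronous.

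## 4 Vertical federated Shapley value

A coalition $S\subseteq[M]$ is credited with the decrease in loss obtained by advancing only its members from time $t-1$ to time $t$. Formally, let
$$L_t(S)=\frac1N\sum_{i=1}^N f\Big(\sum_{m\in S}h_i^{(m,t)}+\sum_{m\notin S}h_i^{(m,t-1)};\,y_i\Big),$$
and define the utilities
$$U_t(S)=L_t(\emptyset)-L_t(S),\qquad U(S)=\frac1T\sum_{t=1}^TU_t(S).\tag{1}$$
Note that $U(\emptyset)=0$.

**Definition 1 (VerFedSV; Fan et al., 2024).** The score of client $m$ is
$$s_m=\frac1{MT}\sum_{t=1}^T\ \sum_{S\subseteq[M]\setminus\{m\}}\frac{U_t(S\cup\{m\})-U_t(S)}{\binom{M-1}{|S|}}.$$

Summing over $t$ first gives
$$s_m=\sum_{S\subseteq[M]\setminus\{m\}}\frac{U(S\cup\{m\})-U(S)}{M\binom{M-1}{|S|}}.\tag{2}$$

**Theorem 1 (Fairness guarantee; Fan et al., 2024).** *VerFedSV has the following properties with respect to $U$.*

- ***Symmetry.*** *If $U(S\cup\{i\})=U(S\cup\{j\})$ for all $S\subseteq[M]\setminus\{i,j\}$, then $s_i=s_j$.*
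- ***Zero element.*** *If $U(S\cup\{m\})=U(S)$ for all $S\subseteq[M]\setminus\{m\}$, then $s_m=0$.*
- ***Additivity.*** *If $U=U'+U''$ with $U',U'':2^{[M]}\to\mathbb R$, then $s_m=s_m'+s_m''$ for every $m$, where $s'$ and $s''$ are given by Equation 2 for $U'$ and $U''$.*
- ***Balance.*** *$\sum_{m=1}^M s_m=U([M])$.*

The complete proof is in Section A.1. Its idea is to pick a random client and let that client join $k$ others chosen at random. The experiment favors no client, so the coalition is uniformly distributed among sets of its size both before and after the client joins. The expected gain is therefore the mean utility at size $k+1$ minus the mean utility at size $k$, and these differences telescope.

One might hope for a further shortcut from the special form of Equation 1. The next proposition shows that this form imposes no constraint beyond $U(\emptyset)=0$. It is proved in Section A.2 and is not used in the proof of Theorem 1.

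**Proposition 1 (Every game is a VFL utility).** *Let $v:2^{[M]}\to\mathbb R$ satisfy $v(\emptyset)=0$. Then $U=v$ for some instance with $N=T=1$, linear local models and a polynomial loss.*

## 5 Comparison with existing proofs

We compare complete proofs that start from Equation 2. In each, zero element and additivity are immediate, and symmetry comes from exchanging two clients. The proofs differ in what they add to obtain balance.

**Arrival orders.** This proof introduces the $M!$ orderings of the clients. It counts the $k!\,(M-1-k)!$ orderings in which the predecessors of $m$ form a given set of size $k$, and checks that
$$\frac{k!\,(M-1-k)!}{M!}=\frac1{M\binom{M-1}{k}}.$$
It then rewrites each score as an average over orderings and telescopes along each one. Texts that define the value through orderings can skip the conversion. VerFedSV is defined through subsets, so this route must include the conversion in some form.

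**Coefficient cancellation.** This proof expands $\sum_m s_m$ and collects the positive and negative occurrences of each $U(S)$. For $|S|=k$ with $0<k<M$, the coefficient is
$$\frac{k}{M\binom{M-1}{k-1}}-\frac{M-k}{M\binom{M-1}{k}}.$$
A binomial identity shows that it vanishes. The sizes $0$ and $M$ are handled separately.

**Other representations.** The proof by unanimity games needs a change of basis and a summation identity for the weights. The proof by multilinear extension needs the beta integral and the chain rule.

**The present proof.** Our proof works on Equation 2 term by term, so there is no second formula to reconcile with the definition. It has no boundary cases. It never evaluates a binomial coefficient or compares two of them: $\binom{M-1}{k}$ enters only as the name for the number of $k$-subsets of $M-1$ clients. Balance uses just the invariance already needed for symmetry and one telescoping sum.

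The first two proofs are themselves short, so the saving in length is modest. The simplification is that the calculation on which each of them rests is no longer needed.

## 6 Conclusion and insights

We have proved the fairness guarantee for VerFedSV from the invariance of its weights under relabeling. The proof also shows what each part of the definition does. Equal weight for coalitions of the same size turns the total gain at each size into a difference of mean utilities. Equal weight for all sizes makes these differences telescope.

The only fact about the learning problem that we use is $U(\emptyset)=0$. Hence scores computed from estimated embeddings, such as those produced by matrix completion, satisfy all four properties exactly with respect to the estimated utility.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1: Fairness guarantee

*Proof.* Choose a client $J\in[M]$ uniformly at random. For $0\le k\le M-1$, choose a $k$-subset $A_k$ of the other clients uniformly at random, and put $B_k=A_k\cup\{J\}$. Each pair $(m,S)$ with $m\notin S$ and $|S|=k$ occurs as $(J,A_k)$ with probability $1/\big(M\binom{M-1}{k}\big)$. Equation 2 therefore reads
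$$s_m=\sum_{k=0}^{M-1}\mathbb E\Big[\mathbf 1_{\{J=m\}}\big(U(B_k)-U(A_k)\big)\Big].\tag{3}$$
Any bijection $\sigma$ of $[M]$ permutes these equally likely pairs, so
$$(\sigma J,\sigma A_k,\sigma B_k)\ \text{ has the same distribution as }\ (J,A_k,B_k).\tag{4}$$

**Zero element and additivity.** Each term of Equation 2 vanishes under the zero-element hypothesis, and each term is linear in $U$.

**Symmetry.** Let $\sigma$ exchange $i$ and $j$. Then $U(\sigma S)=U(S)$ for every $S$: this is the hypothesis if $S$ contains exactly one of $i,j$, and otherwise $\sigma S=S$. Hence applying Equation 4 in Equation 3 turns $s_i$ into $s_j$.

**Balance.** Any two subsets of $[M]$ of equal size are related by some $\sigma$. By Equation 4, $A_k$ is therefore uniform over all $k$-subsets of $[M]$, and $B_k$ is uniform over all $(k+1)$-subsets. Let $u_k$ be the mean of $U$ over all $k$-subsets. Summing Equation 3 over $m$ removes the indicator, and we obtain
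$$\sum_{m=1}^M s_m=\sum_{k=0}^{M-1}(u_{k+1}-u_k)=U([M])-U(\emptyset)=U([M]).\qquad\square$$

Fan et al. also record a periodic form of additivity, in which $U_t=U_t'+U_t''$ at every time stamp. Averaging over $t$ reduces it to the additivity just proved.

### A.2 Proof of Proposition 1: Every game is a VFL utility

*Proof.* Give each client the scalar feature $x_1^{(m)}=1$ and the parameters $\theta_m^{(0)}=0$ and $\theta_m^{(1)}=2^{m-1}$. The numbers $z_S=\sum_{m\in S}2^{m-1}$ are distinct, by uniqueness of binary expansions. Polynomial interpolation thus gives a loss with $f(z_S;y_1)=-v(S)$ for every $S\subseteq[M]$. By Equation 1,
$$U(S)=f(z_\emptyset;y_1)-f(z_S;y_1)=v(S)-v(\emptyset)=v(S).\qquad\square$$
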